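# Default negation in Nelson's logic: the cost of elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fandinno and Fariñas del Cerro interpret logic programs and argumentation frameworks in Nelson's logic N4 by means of a new implication and a default negation. They remove both connectives from programs at linear cost, and ask whether default negation is definable. We show that it is not, and we determine the cost of removing it from nested formulas. Every formula of size $n$ has the same Kripke models as some Nelson formula, whose least size is $2^{\Theta(n)}$ in the worst case. On frames of depth at most $d$, with $4\le d\le\sqrt n$, the worst case is $n^{\Theta(d)}$. On here-and-there frames it is polynomial. The exponential lower bound survives any change to the falsity clause of default negation, whereas the new implication alone has polynomial cost. We also classify all finite sets of four-valued truth tables: over arbitrary frames, removing them from N4 has either polynomial or exponential cost, according to a simple criterion.

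## 1 Introduction

Nelson's constructive logic (Nelson 1949) keeps separate records of the evidence for and against a formula. Through equilibrium logic (Pearce 2006), it also underlies answer set programming. Fandinno and Fariñas del Cerro (2022) use its paraconsistent version N4 to give a common account of logic programs and of the argumentation frameworks of Dung (1995). Their account rests on two principles, each with its own connective:

- **NC**: a premise that is also refuted yields no conclusion. This gives an implication $\Rightarrow$, from which attacks and supports are built.
- **CW**: what is unproved, or both proved and refuted, counts as false. This gives a default negation $\mathit{not}$.

For programs, where these connectives are not nested, their Proposition 12 removes both by a linear rewriting that adds no atoms and preserves models. In Section 3 of their paper, they leave open whether $\mathit{not}$ is definable from Nelson's connectives.

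In this paper, we determine how far that rewriting can be extended. The definability question has a short negative answer (Proposition 1). Still, every formula can be rewritten, so the real issue is size. Measuring formulas as trees, we obtain the following worst cases.

| Added to Nelson's language | Frames | Size after elimination |
|---|---|---|
| $\Rightarrow$ | all | $n^{O(1)}$ |
| $\Rightarrow$, $\mathit{not}$ | here-and-there | $n^{O(1)}$ |
| $\Rightarrow$, $\mathit{not}$ | depth at most $d$, for $4\le d\le\sqrt n$ | $n^{\Theta(d)}$ |
| $\Rightarrow$, $\mathit{not}$ | all | $2^{\Theta(n)}$ |

Both connectives mention an argument several times in their definitions, but only for default negation is the resulting explosion unavoidable. We go on to identify exactly which four-valued truth tables cause such an explosion (Theorem 4). Two facts about intuitionistic logic follow along the way. Eliminating $\leftrightarrow$ requires exponential size, and so does inverting the Gödel translation up to equivalence in S4.

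The closest earlier work is by Berkholz, Kuske and Schwarz (2025), whose classification of Boolean bases in modal logic is the model for our dichotomy. They prove that $\leftrightarrow$ gives exponential succinctness in K and T, but not in S5. Their lower bound thus concerns logics that impose neither transitivity nor persistence, and we have to respect both. In intuitionistic logic, the Rieger–Nishimura formulas are known to require exponential size (Mundhenk and Weiß 2010, Lemma 3.2). They separate formulas from circuits, as noted by Jeřábek (2017, Appendix B), who also proves lower bounds for fragments of the language. Our bounds concern single connectives added to the full language, and they track the depth of the frames.

Our layered frames are in the spirit of the Rieger–Nishimura ladder. Our upper bounds adapt the balancing method of Spira (1971), the slice functions of Berkowitz (1982), and the use by Berkholz et al. of definitions in which one chosen argument occurs once.

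## 2 Background

In this section we fix notation for Nelson's logic and for the connectives added to it.

### 2.1 Nelson's Constructive Logic

A *frame* is a non-empty partial order $\langle W,\le\rangle$. We say that $w$ *sees* $w'$ if $w\le w'$. The *depth* of a frame is the largest number of worlds in a chain. The here-and-there (HT) frame is the chain of depth 2. For $X,Y\subseteq W$, let

$$\Box X=\{w\mid w\text{ sees only worlds of }X\},\qquad X\to Y=\Box((W\setminus X)\cup Y),\qquad \neg X=X\to\varnothing.$$

A set $X$ is an *upset* if $X=\Box X$.

*Nelson formulas* are built from atoms with $\bot,{\sim},\wedge,\vee,\to$. We abbreviate $\varphi\to\bot$ by $\neg\varphi$, and $\neg\bot$ by $\top$. A *literal* is an atom $a$ or its strong negation ${\sim}a$. An *interpretation* consists of a frame and a pair of upsets $(a^+,a^-)$ for each atom $a$. Each formula then has a *value* $(\varphi^+,\varphi^-)$, formed by its *truth set* and its *falsity set*:

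| Formula | Truth set | Falsity set |
|---|---|---|
| $\bot$ | $\varnothing$ | $W$ |
| ${\sim}\varphi$ | $\varphi^-$ | $\varphi^+$ |
| $\varphi\wedge\psi$ | $\varphi^+\cap\psi^+$ | $\varphi^-\cup\psi^-$ |
| $\varphi\vee\psi$ | $\varphi^+\cup\psi^+$ | $\varphi^-\cap\psi^-$ |
| $\varphi\to\psi$ | $\varphi^+\to\psi^+$ | $\varphi^+\cap\psi^-$ |

For Nelson formulas both sets are upsets, a property called *persistence*. The *local value* of $\varphi$ at $w$ is the pair of bits recording whether $w\in\varphi^+$ and whether $w\in\varphi^-$. An interpretation is a *model* of $\varphi$ if $\varphi^+=W$.

### 2.2 Connectives for Contradictory Evidence

Following Fandinno and Fariñas del Cerro, $\varphi\Rightarrow\psi$ has the value of $(\neg{\sim}\varphi\wedge\varphi)\to\psi$, and

$$(\mathit{not}\,\varphi)^+=\neg\varphi^+\cup(\varphi^+\cap\varphi^-),\qquad(\mathit{not}\,\varphi)^-=\varphi^+\setminus\varphi^-.$$

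A formula $\varphi$ is *cw-inferred* at the worlds of $\varphi^+\cap\neg\varphi^-$. *Extended formulas* may use $\Rightarrow$ and $\mathit{not}$ as primitives, in addition to Nelson's connectives. Those without $\to$ are the *$\mathcal C_{LP}$-formulas*. The *size* of a formula is the number of nodes in its syntax tree.

A *table* is an $\ell$-ary connective whose local value at each world is a fixed function of the local values of its arguments at that world. It is given by two Boolean functions of $2\ell$ bits, one for truth and one for falsity. An example is *Boolean complement*, with value $(W\setminus\varphi^+,W\setminus\varphi^-)$. The combination of such a negation with intuitionistic implication was studied by Fariñas del Cerro and Herzig (1996).

## 3 Eliminating Default Negation

We begin with definability. The only obstacle is the falsity clause.

**Proposition 1.**

i) No Nelson formula has the same value as $\mathit{not}\,a$ in all HT-interpretations.

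ii) For every Nelson formula $\varphi$, the formulas $\mathit{not}\,\varphi$ and ${\sim}\neg(\neg\varphi\vee(\varphi\wedge{\sim}\varphi))$ have the same truth set and are cw-inferred at the same worlds.

By i), default negation is not an abbreviation. We can nevertheless ask for a formula with the same models.

**Definition 1 (Translation).** A *translation* of $\varphi$ is a Nelson formula with the same models as $\varphi$. A *$d$-translation* is a Nelson formula with the same models among the interpretations of depth at most $d$.

Restricting an interpretation to the worlds seen by $w$ changes no local value. Hence $\psi$ is a translation (resp. $d$-translation) of $\varphi$ iff

$$\psi^+=\Box\varphi^+\tag{1}$$

holds in all interpretations (resp. all of depth at most $d$).

**Example 1.** The formula $({\sim}\mathit{not}\,a)\to b$ has the translation $a\to({\sim}a\vee b)$. Its antecedent has truth set $a^+\setminus a^-$, which need not be an upset.

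The mere existence of translations follows from the standard device of writing Boolean combinations of upsets in clausal form. Applied to nested formulas, however, this may cost an exponential factor at every level. The next result gives better bounds.

**Theorem 1.** Fix a finite set of tables. Every formula of size $n\ge2$ built from these tables and the connectives of extended formulas has

i) a translation of size $2^{O(n)}$ with $n^{O(1)}$ distinct subformulas, and

ii) for each $d\ge1$, a $d$-translation of size $n^{O(d)}$.

Neither uses new atoms, and the implicit constants depend only on the tables.

## 4 Lower Bounds

In this section, we show that the size bounds of Theorem 1 are of the right order. All our lower bounds come from one construction, which multiplies a small obstruction by stacking copies of it.

### 4.1 Stacks of Gadgets

**Definition 2 (Gadget).** A *gadget* consists of a finite frame $Q$, a minimal point $x$, an upset $G$, and a partition of $Q$ into *blocks* such that points in one block see points of the same blocks.

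A *constant* is an upset that is a union of blocks. An *input* is an upset contained in $G$. A *term* is built from constants and inputs with the operations $\cap,\cup,\to$ of $Q$. The *multiplicity* of the gadget is the least number of input leaves in a term with value $Q\setminus\{x\}$, or infinity if there is no such term.

The condition on blocks makes the constants closed under the three operations. So the value of a term without input leaves is a constant.

**Definition 3 (Stack).** Let $W_0$ be the chain $x_0<\omega$. Take copies $Q_1,\dots,Q_m$ of a gadget, with distinguished points $x_i$ and upsets $G_i$. Write $K_i=W_i\setminus\{x_i\}$. The frame $W_i$ is obtained from $W_{i-1}$ by adding $Q_i$ so that

1. every point of $Q_i$ sees all of $K_{i-1}$, and
2. a point of $Q_i$ sees $x_{i-1}$ iff it is outside $G_i$.

The *basic sets* are $\varnothing$, $K_0$, and the sets $W_{i-1}\cup C$ with $1\le i\le m$ and $C$ a constant of $Q_i$. The *stack of height $m$* is the interpretation on $W=W_m$ that has an atom $[U,V]$ with value $(U,V)$ for each pair of basic sets. Any other atom has value $(\varnothing,\varnothing)$.

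The order is transitive because $G_i$ is an upset and $x_{i-1}$ is minimal in $W_{i-1}$. Note that every $W_i$ is basic and that every world sees $\omega$.

**Proposition 2 (Amplification).** If a gadget has multiplicity at least $k$, then every Nelson formula with truth set $K_m$ in its stack of height $m$ has at least $k^m$ leaves.

Since $K_m$ is an upset, (1) reduces our task to defining $K_m$ by a short formula in the richer language.

### 4.2 Nested Default Negation

**Example 2 (Gadget I).** Let $k\ge2$. The maximal points form a set $B$, divided into blocks $B_j=\{u_j,v_j\}$ for $1\le j\le k$. The minimal points form the block $A=\{x,y_1,\dots,y_k\}$. The point $x$ sees all of $B$, while $y_j$ sees $B\setminus\{v_j\}$. Finally, $G=\{u_1,\dots,u_k\}$.

This gadget has depth 2 and multiplicity at least $k$ (Lemma 2), because each $y_j$ must be told apart from $x$ by a separate test. Default negation can perform such a test while keeping the tested set for later use. It therefore needs only one copy of that set.

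**Theorem 2.** For all $k\ge2$ and $m\ge1$, there is a $\mathcal C_{LP}$-formula of size $O(km)$ all of whose $(2m+2)$-translations have size at least $k^m$.

Let $t(n)$ be the least number such that every extended formula of size at most $n$ has a translation of size at most $t(n)$. Define $t_d(n)$ in the same way for $d$-translations.

**Corollary 1.** We have $t(n)=2^{\Theta(n)}$, and $t_d(n)=n^{\Theta(d)}$ uniformly for $4\le d\le\sqrt n$.

For the lower bounds, take $k=2$ in the first case. In the second, take $m=\lfloor d/2\rfloor-1$ and $k$ proportional to $n/m$.

### 4.3 Changing the Falsity Clause

Proposition 1 and Theorem 2 both use the fact that the falsity clause of $\mathit{not}$ is not persistent. One might hope that a different clause would remove the blow-up. Item i) below rules this out.

**Theorem 3.** For every $m\ge1$, each of the following languages has a formula of size $O(m)$ all of whose translations have size at least $2^m$:

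i) Nelson's language with $\mathit{not}$, keeping its truth clause and choosing any falsity clause;

ii) formulas built from atoms with $\wedge,\vee,\to$ and a primitive $\varphi\leftrightarrow\psi$ having the value of $(\varphi\to\psi)\wedge(\psi\to\varphi)$;

iii) formulas built with $\wedge,\vee,\to$ from atoms and Boolean complements of atoms.

Recall that the Gödel translation into S4 replaces each atom $a$ by $\Box a$ and each implication by strict implication.

**Corollary 2.** For every $m\ge1$, some modal formula of size $O(m)$ is equivalent in S4 to the Gödel translation of an intuitionistic formula, but not of any intuitionistic formula of size less than $2^m$.

## 5 A Dichotomy for Four-Valued Connectives

Theorem 3 shows two sources of succinctness. One is the failure of monotonicity. The other is combining the evidence for and against the same argument, as in the truth clause of $\mathit{not}$. For tables there is no third source.

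**Definition 4.** A table is *tame* if both of its Boolean functions are monotone and neither depends on both bits of any one argument.

**Theorem 4.** Let $\mathcal T$ be a finite set of tables. Consider formulas of size at most $n$ built from Nelson's connectives, $\Rightarrow$ and $\mathcal T$.

i) If every table in $\mathcal T$ is tame, these formulas have translations of size $n^{O(1)}$.

ii) Otherwise, the worst-case size of a smallest translation is $2^{\Theta(n)}$, with or without $\Rightarrow$.

**Example 3.** The meet and join of the knowledge order, which combine local values bit by bit, are tame. So is bitwise majority. Boolean complement is not tame. Neither is any table that is true exactly when its argument is contradictory.

## 6 Discussion

Fandinno and Fariñas del Cerro express an attack on $\psi$ as $\varphi\Rightarrow{\sim}\psi$. By Theorem 4 with $\mathcal T=\varnothing$, attacks and supports can be nested freely at polynomial cost. Principle **NC** consults the falsity of a premise only under intuitionistic negation, where classical rewriting is sound. Principle **CW** intersects truth and falsity directly, and this is what makes it expensive.

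For answer set programming the outcome is positive. Theorem 1 with $d=2$ gives every extended formula a polynomial-size replacement over the same atoms and with the same HT-models. The replacement therefore preserves equilibrium models within any theory. The lower bounds concern equivalence over deeper frames, and in particular in N4 itself. They show that the degree of the polynomial must grow linearly with the depth.

Three restrictions should be kept in mind. The lower bounds concern trees, and Theorem 1 shows that they disappear if subformulas may be shared. The number of atoms in our hard formulas grows with their size. Finally, the bound $n^{\Omega(d)}$ is proved only for the original falsity clause.

## 7 Conclusion and future work

We have shown that default negation is not definable in N4, that it can always be eliminated while preserving models, and that over arbitrary frames this has exponential cost in the worst case. We have also found the order of the exponent for frames of depth between 4 and $\sqrt n$, and classified the four-valued tables.

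It remains to extend the classification to all connectives definable in N4. It would also be interesting to know which classes of frames of unbounded depth allow default negation to be eliminated at polynomial cost.

## Proofs of results

**Proof of Proposition 1.** For i), take the frame $h<t$ with $a^+=\{h,t\}$ and $a^-=\{t\}$. Then $(\mathit{not}\,a)^-=\{h\}$, which is not an upset.

For ii), both formulas have truth set $N=\neg\varphi^+\cup(\varphi^+\cap\varphi^-)$, which is an upset. Their falsity sets are $\varphi^+\setminus\varphi^-$ and $\neg N$, and both are disjoint from $N$. An upset disjoint from a set $Y$ is contained in $\neg Y$. So both formulas are cw-inferred exactly on $N$. ∎

### Auxiliary results for Theorem 1

The following is a version of Spira's argument.

**Lemma 1.** Consider a tree with $n$ nodes and bounded degree. Suppose each node computes an element of a fixed finite set from the results at its children and a bounded number of Boolean variables. Then any property of the result at the root is expressed by a classical formula of size $n^{O(1)}$, built with $\wedge,\vee$ from $\bot,\top$, variables and negated variables.

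*Proof.* Choose a node whose removal leaves components with at most $n/2$ nodes. Form a disjunction over all possible results at its children and all assignments to its variables. Each disjunct checks the assignment, checks the results recursively, and evaluates the rest of the tree recursively with the result at the chosen node fixed. The size satisfies $s(n)\le c\,s(\lfloor n/2\rfloor)+c$ for a constant $c$. ∎

**Proof of Theorem 1.** Treat $\neg{\sim}\psi\wedge\psi$ as a unary connective, with value $(\psi^+\cap\neg\psi^-,\psi^-)$, and express $\Rightarrow$ through this connective and $\to$. Also replace the given formula $\varphi$ by $\top\to\varphi$. The size remains linear, and we again call it $n$.

Every compound subformula $\chi$, with arguments $\psi_1,\dots,\psi_\ell$, now has the following description. Let $\bar\nu_\chi(w)$ be the tuple of local values of the arguments at $w$. There is a set $S$ of tuples, depending only on the connective, such that the local value of $\chi$ at $w$ is a fixed function $g(\bar\nu_\chi(w),b_\chi(w))$. Here $b_\chi$ is the indicator of the upset

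$$U_\chi=\Box\{w\mid\bar\nu_\chi(w)\in S\}.$$

For $\to$, this upset is $\psi_1^+\to\psi_2^+$. For $\mathit{not}$ it is $\neg\psi_1^+$, and for the new unary connective it is $\neg\psi_1^-$. For the other connectives, including $\bot$, let $S$ contain all tuples. By (1), it suffices to define $U_\chi$ for the root $\chi$.

*Item i).* The *rank* of an atom at $w$ is the number of zero bits in its local value. For compound $\chi$, let $\rho_\chi(w)$ be the sum of the ranks of its arguments, and let the rank of $\chi$ be $\rho_\chi(w)+1-b_\chi(w)$. These numbers are at most $2n$ and do not increase along $\le$.

For each $r\ge0$ and local value $\nu$, we construct a Nelson formula $F_\chi(r,\nu)$ such that

- (a) it is true wherever $\chi$ has rank $r$ and local value $\nu$;
- (b) wherever it is true, $\chi$ has rank less than $r$, or has rank $r$ and local value $\nu$.

For an atom, take the conjunction of its literals that are true in $\nu$ if $\nu$ has $r$ zero bits, and take $\bot$ otherwise. For compound $\chi$, define

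$$\begin{aligned}
E(r,\bar\nu)&=\bigvee_{r_1+\dots+r_\ell=r}\ \bigwedge_{j}F_{\psi_j}(r_j,\nu_j),\\
\mathit{Low}(r)&=\bigvee_{s<r}\ \bigvee_{\bar\nu}E(s,\bar\nu),\\
\mathit{Box}(r)&=\bigwedge_{s\le r}\ \bigwedge_{\bar\nu\notin S}\big(E(s,\bar\nu)\to\mathit{Low}(s)\big).
\end{aligned}$$

By induction, $E(r,\bar\nu)$ satisfies (a) and (b) with $\rho_\chi$ and $\bar\nu_\chi$ in place of rank and local value. Hence $\mathit{Low}(r)$ is true exactly where $\rho_\chi<r$. It follows that $E(s,\bar\nu)$ is true and $\mathit{Low}(s)$ is not true exactly where $\rho_\chi=s$ and $\bar\nu_\chi=\bar\nu$. Since $\rho_\chi$ does not increase along $\le$, the formula $\mathit{Box}(r)$ agrees with $U_\chi$ at all worlds with $\rho_\chi\le r$.

With $E(-1,\bar\nu)=\bot$, put

$$F_\chi(r,\nu)=\bigvee_{g(\bar\nu,1)=\nu}\big(E(r,\bar\nu)\wedge\mathit{Box}(r)\big)\ \vee\bigvee_{g(\bar\nu,0)=\nu}E(r-1,\bar\nu).$$

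Property (a) follows by distinguishing $b_\chi=1$ from $b_\chi=0$. For (b), a disjunct of the first kind forces $\rho_\chi\le r$ and $b_\chi=1$. One of the second kind forces $\rho_\chi\le r-1$. In both cases the rank is at most $r$. If it equals $r$, then the bound on $\rho_\chi$ is attained, so $\bar\nu_\chi=\bar\nu$, and in the second case also $b_\chi=0$. Thus the local value is $\nu$.

The translation is $\mathit{Box}(2n)$ at the root. To bound its size, suppose each $F_{\psi_j}(s,\nu)$ has size at most $M2^s$. It occurs at most $(r-s+1)^\ell$ times in $E(r,\bar\nu)$, and $\sum_{s\le r}(r-s+1)^\ell2^s=O(2^r)$. So $E(r,\bar\nu)$ has size $O(M2^r)$. Summing geometric series gives the same bound for $\mathit{Low}(r)$, $\mathit{Box}(r)$ and $F_\chi(r,\nu)$. Thus $M$ grows by a constant factor at each level of nesting, and the final size is $2^{O(n)}$.

There are $O(n^2)$ named formulas, each built from earlier ones with polynomially many connectives. This bounds the number of distinct subformulas.

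*Item ii).* We construct Nelson formulas $\kappa_i$ and $\theta_{\chi,i}$, for all compound $\chi$, such that

- the upset $O_i=\kappa_i^+$ contains every world that generates a frame of depth at most $i$, and
- $\theta_{\chi,i}^+$ agrees with $U_\chi$ on $O_i$.

Start with $\kappa_0=\bot$ and $\theta_{\chi,0}=\top$. Given stage $i$, let $\beta_\chi=\kappa_i\to\theta_{\chi,i}$. This formula is true at $w$ iff $\bar\nu_\chi\in S$ at all worlds of $O_i$ seen by $w$. Let $\Lambda$ consist of all the $\beta_\chi$ and both literals of each atom of $\varphi$. Put

$$\kappa_{i+1}=\bigwedge_{\lambda\in\Lambda}\big(\lambda\vee(\lambda\to\kappa_i)\big).$$

This formula is true at every world whose strict successors all lie in $O_i$, which gives the first requirement.

Fix $w\in O_{i+1}\setminus O_i$, and let $R$ be the set of worlds outside $O_i$ seen by $w$. Each $\lambda\in\Lambda$ is true everywhere or nowhere on $R$. The latter holds iff $\lambda\to\kappa_i$ is true at $w$.

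By induction, every subformula of $\varphi$ has a constant local value on $R$. Indeed, once $\bar\nu_\chi$ is constant on $R$, a world of $R$ belongs to $U_\chi$ iff $\bar\nu_\chi(w)\in S$ and $\beta_\chi$ is true at $w$. This also shows that $b_\chi(w)$ is computed from the truth values of $\Lambda$ at $w$ by a tree as in Lemma 1. The tree depends neither on $w$ nor on the interpretation.

Let $D_\chi$ be the formula given by that lemma, with each negated $\lambda$ replaced by $\lambda\to\kappa_i$. Put

$$\theta_{\chi,i+1}=\beta_\chi\wedge(\kappa_i\vee D_\chi).$$

On $O_i$ this agrees with $\theta_{\chi,i}$. On $O_{i+1}\setminus O_i$ it agrees with $U_\chi$, because $D_\chi$ does and $U_\chi\subseteq\beta_\chi^+$.

Each stage multiplies the largest size by $n^{O(1)}$. For the root $\chi$, the formula $\theta_{\chi,d}$ is the required $d$-translation. ∎

### Auxiliary results for Theorem 2

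The *trace* of a set on $Y$ is its intersection with $Y$.

**Proof of Proposition 2.** Each of Nelson's clauses mentions each argument once. So the truth set of a Nelson formula is the value of an expression with the same number of leaves, built from basic sets with $\cap,\cup,\to$. We prove by induction on $i$ that an expression whose trace on $W_i$ is $K_i$ has at least $k^i$ leaves. The case $i=0$ is trivial.

For $i>0$, we turn the expression into a term over $Q_i$, working down from the root and preserving traces on $Q_i$. Let $V$ be the value of the current subexpression. It is an upset, and there are three cases.

1. $K_{i-1}\not\subseteq V$. Then $V\cap Q_i=\varnothing$. Replace the subexpression by this constant.
2. $V\cap W_{i-1}=K_{i-1}$. Then $V\cap Q_i\subseteq G_i$. Replace the subexpression by the input $V\cap Q_i$.
3. $W_{i-1}\subseteq V$. If the subexpression is a leaf, replace it by its trace, which is a constant. Otherwise keep its operation and continue with its operands. This is correct also for $\to$, since the implication has no counterexample in $W_{i-1}$.

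The resulting term has value $Q_i\setminus\{x_i\}$, so it has at least $k$ input leaves. They come from disjoint subexpressions in case 2, each of which has at least $k^{i-1}$ leaves. ∎

**Lemma 2.** Gadget I has multiplicity at least $k$.

*Proof.* Let $J(V)$ be the set of indices $j$ such that $V$ contains exactly one of $x$ and $y_j$. We show by induction that a term with value $V$ has at least $|J(V)|$ input leaves. For a leaf, $J(V)$ is empty.

Suppose $V$ results from operands $Y$ and $Y'$. If $B\subseteq V$, the operation acts pointwise on $A$, so $J(V)\subseteq J(Y)\cup J(Y')$. If $B\not\subseteq V$, then $x\notin V$. Moreover $V$ contains at most one $y_j$, since any two of them together see all of $B$. If it contains one, then $V$ is not a constant and the term has an input leaf.

Finally, $J(Q\setminus\{x\})$ has $k$ elements. ∎

In the remaining proofs we describe one stage, which turns a formula with truth set $K_{i-1}$ into one with truth set $K_i$. The construction starts from the atom $[K_0,\varnothing]$. We write $L=W_{i-1}$ and drop the index $i$ from the parts of $Q_i$. The worlds that do not see $x_{i-1}$ are those of $K_{i-1}\cup G$, so

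$$(L\to K_{i-1})\cup L=L\cup G.\tag{2}$$

**Proof of Theorem 2.** The stack of Gadget I has depth at most $2m+2$. Let $\varphi,\eta,\eta'$ have truth sets $X,H,H'$. We need two operations, each of which uses $\varphi$ once.

First, ${\sim}\varphi\vee[W,W]$ has value $(W,X)$. Hence ${\sim}\mathit{not}({\sim}\varphi\vee[W,W])$ has truth set $W\setminus X$.

Second, the formula

$$\xi=\big(\varphi\to(\eta\wedge[W,W])\big)\wedge(\eta'\vee[\varnothing,\varnothing])$$

has value $(H'\cap(X\to H),\,X)$. Hence ${\sim}\mathit{not}\,{\sim}\xi$ has truth set $X\setminus(H'\cap(X\to H))$.

Each of the sets $A$ and $B_j$ is a difference of two basic sets. By the first operation, these sets and their complements are truth sets of formulas of bounded size.

From $K_{i-1}$, use (2) and the first operation to obtain

$$X_0=W_i\setminus(L\cup G)=\{v_1,\dots,v_k\}\cup A.$$

For $j=1,\dots,k$, use the second operation to obtain

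$$X_j=X_{j-1}\setminus\big(A\cap(X_{j-1}\to(W\setminus B_j))\big).$$

As $X_{j-1}\cap B_j=\{v_j\}$, the implication holds exactly at the worlds that do not see $v_j$. So step $j$ removes just $y_j$. Therefore $X_k\cap A=\{x\}$ and $K_i=W_i\setminus(X_k\cap A)$.

A stage uses the previous formula once and adds $O(k)$ symbols. We thus get a formula of size $O(km)$ with truth set $K_m$. Replacing each implication $\alpha\to\beta$ by $(\alpha\vee[\varnothing,\varnothing])\Rightarrow\beta$ preserves its value in the stack and gives a $\mathcal C_{LP}$-formula. Now apply (1), Lemma 2 and Proposition 2. ∎

### Auxiliary results for Theorem 3

We use two more gadgets. Each has an upper part $P$ containing the blocks $B_1=\{u_1,v_1\}$ and $B_2=\{u_2,v_2\}$.

- In **Gadget II**, $P=B_1\cup B_2$ is an antichain and $G=\{u_1,v_2\}$.
- In **Gadget III**, $P$ has a third block $M=\{q,q'\}$. Its order is generated by $u_1<q$, $v_1<q$, $q<u_2$ and $q'<u_2$. Here $G=\{u_1,q,u_2\}$.

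In both cases, $Z=P\setminus\{v_1,v_2\}$ is an upset that meets every block of $P$. The frame $Q$ is obtained by adding a block $A=\{x,y_1,y_2\}$ of minimal points, where $x$ sees $Z$ and $y_j$ sees $Z\cup\{v_j\}$. Note that a constant containing $Z$ contains $P$, and that a constant meeting $A$ equals $Q$.

**Lemma 3.** Gadgets II and III have multiplicity at least 2.

*Proof.* Suppose that a term with at most one input leaf has value $Q\setminus\{x\}$. In each compound subterm, one operand has a constant value $C$. We write $Y$ for the value of the other.

*Some subterm has trace $Z$ on $P$.* Say that a set *isolates* $x$ if its trace on $A$ is $\{x\}$ or $\{y_1,y_2\}$. Take a smallest subterm whose value $V$ isolates $x$. It is not a leaf. If its operation acted pointwise on $A$, then $V\cap A$ would be one of $\varnothing$, $A$, $Y\cap A$ and $A\setminus Y$, contrary to minimality. So the operation is $\to$ and $P\not\subseteq V$. Since $y_1$ and $y_2$ together see all of $P$, we get $V\cap A=\{x\}$, and hence $Z\subseteq V$.

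Suppose $v_j\in V$. Then $y_j\notin V$ although all its strict successors are in $V$. So $y_j$ belongs to the antecedent.

- If $V=C\to Y$, this gives $C=Q$ and $V=Y$, contrary to minimality.
- If $V=Y\to C$, it gives $Z\subseteq Y\cap V\subseteq C$. Then $P\subseteq C\subseteq V$, a contradiction.

Hence $V\cap P=Z$. As $P$ is an upset, taking traces on $P$ commutes with the operations. From now on we work inside $P$.

*Gadget II.* Take a smallest subterm with value $Z$ or $P\setminus Z$. Neither set is a constant or an input, so the subterm is compound. Its operation acts pointwise, and its value splits both blocks. That value must therefore be $Y$ in the cases $Y\cap C$, $Y\cup C$ and $C\to Y$, and $P\setminus Y$ in the case $Y\to C$. This contradicts minimality.

*Gadget III.* The constants are $\varnothing$, $B_2$, $B_2\cup M$ and $P$. Take a smallest subterm with value $Z$. It is compound, because $Z$ is not a constant and $q'\in Z\setminus G$.

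- If $Z=Y\cap C$, then $C=P$, so $Y=Z$.
- If $Z=Y\cup C$, then $C=\varnothing$, so $Y=Z$.
- If $Z$ is an implication, then $v_1$ belongs to the antecedent, because $v_1\notin Z$ and its strict successors are in $Z$. For $Z=C\to Y$, this gives $C=P$ and $Y=Z$. For $Z=Y\to C$, it gives $u_2\in Y$, while $C\subseteq Z$ gives $C=\varnothing$. Then $u_2\notin Z$, which is false.

Every case is contradictory. ∎

In the stack of either gadget, $(L\cup P)\to(L\cup Z)$ consists of the worlds that see neither $v_1$ nor $v_2$. It thus equals $L\cup Z\cup\{x\}$, and so

$$K_i=\Big(\big((L\cup P)\to(L\cup Z)\big)\to(L\cup P)\Big)\cap W_i.\tag{3}$$

**Proof of Theorem 3.** Let $\varphi$ have truth set $L\cup G$. It suffices to obtain a formula with truth set $L\cup Z$, using $\varphi$ once and a bounded number of further symbols. Then (2) and (3) define $K_m$ in size $O(m)$, and we conclude by (1), Lemma 3 and Proposition 2.

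For i), use Gadget II. The formula $\chi=\varphi\to[L,W]$ has value

$$(L\cup\{v_1,u_2\},\ L\cup\{u_1,v_2\}).\tag{4}$$

So $\chi'=(\chi\vee[L\cup B_1,W])\wedge[W,L\cup B_2]$ has value $(L\cup Z\cup\{v_1\},\ L\cup Z\cup\{v_2\})$. Every world sees $\omega\in L$, so $\neg\chi'^+=\varnothing$. Hence $\mathit{not}\,\chi'$ has truth set $L\cup Z$. In (3), this formula occurs only as the consequent of an implication that is itself an antecedent. Its falsity set is therefore never consulted, in any interpretation.

For ii), use Gadget II again. The symmetric difference of $G$ and $B_1$ is $\{v_1,v_2\}$. Hence $(\varphi\leftrightarrow[L\cup B_1,\varnothing])\wedge[L\cup P,\varnothing]$ has truth set $L\cup Z$.

For iii), use Gadget III. Here $L\cup Z=(L\cup G)\cup M$, and $M$ is the difference of the basic sets $L\cup B_2\cup M$ and $L\cup B_2$. ∎

**Proof of Corollary 2.** Take $\varphi$ from Theorem 3 iii). Obtain a modal formula $\mu$ by boxing its atoms, reading complement as classical negation and $\to$ as strict implication, and prefixing $\Box$.

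In an S4 model, both $\mu$ and all Gödel translations depend only on the upsets $\Box a$, and they are unaffected by collapsing clusters. So $\mu$ is equivalent to the Gödel translation of $\psi$ iff $\psi$ satisfies (1). This gives the lower bound.

Such a $\psi$ exists. The translation constructed for Theorem 1 applies $\sim$ only to atoms. Since $\varphi^+$ does not depend on the falsity sets of atoms, we may replace each ${\sim}a$ in it by $\bot$. ∎

**Proof of Theorem 4.** *Item i).* Tame tables are monotone. By unfolding the clauses, the truth and falsity sets of each subformula $\psi$ are therefore defined by intuitionistic formulas in the literals, regarded as independent variables. Let $\theta$ be such a formula for $\psi^-$.

On one-world frames, the local value of $\psi$ is computed by a tree as in Lemma 1. So $\theta$ is classically equivalent to a formula $D_\psi$ of size $n^{O(1)}$. By Glivenko's theorem (1929), classically equivalent formulas have intuitionistically equivalent negations. Hence $\neg D_\psi$ has truth set $\neg\psi^-$ in every interpretation.

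Now unfold the truth set of the given formula more carefully.

- For a Nelson connective, each clause mentions each argument once.
- For $\psi_1\Rightarrow\psi_2$, the clauses are $(\psi_1^+\cap\neg\psi_1^-)\to\psi_2^+$ and $\psi_1^+\cap\neg\psi_1^-\cap\psi_2^-$. Use $\neg D_{\psi_1}$ for $\neg\psi_1^-$. Each argument is then unfolded once.
- For a Boolean function $f$ of a tame table, choose a largest argument. At most one of its bits, say $z$, matters. By monotonicity, $f=f_0\vee(z\wedge f_1)$, where $f_0$ and $f_1$ are monotone formulas of bounded size in the bits of the other arguments. Nullary tables give $\bot$ or $\top$.

In all cases, a largest argument is unfolded at most once, and every other argument at most $c$ times for a constant $c$. These other arguments have at most half the size of their parent. So each node is unfolded at most $c^{\log_2n}$ times, and it contributes $n^{O(1)}$ symbols each time.

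*Item ii).* The upper bound is Theorem 1. For the lower bound, let $f$ be a Boolean function that violates tameness for some table in $\mathcal T$. By prefixing $\sim$ if necessary, we may assume that $f$ gives the truth bit.

Suppose first that $f$ is not monotone. Then some way of fixing all bits but one turns $f$ into the negation of the remaining bit. Apply the table to atoms that have $\varnothing$ or $W$ in the fixed positions and a basic set $U$ in the remaining position. The result has truth set $W\setminus U$. The proof of Theorem 3 iii) now applies.

Otherwise $f$ is monotone and depends on both bits $z^+$ and $z^-$ of one argument. Then some assignment $\alpha$ to all bits other than $z^+$ turns $f$ into $z^+$. Likewise, some assignment $\beta$ to all bits other than $z^-$ turns $f$ into $z^-$.

Work in the stack of Gadget II, and take $\chi$ as in (4). Its truth set has trace $\{u_2\}$ on $B_2$, and its falsity set has trace $\{u_1\}$ on $B_1$. Without changing these two traces, we can

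- set the truth bit on $B_1$ to 1 or 0, by applying $\vee\,[L\cup B_1,W]$ or $\wedge\,[L\cup B_2,\varnothing]$ respectively;
- set the falsity bit on $B_2$ to 1 or 0, by applying $\wedge\,[W,L\cup B_2]$ or $\vee\,[\varnothing,L\cup B_1]$ respectively.

Set the former according to $\beta$ and the latter according to $\alpha$. Use the result as the distinguished argument of the table. For the other arguments, take atoms whose bits follow $\beta$ on $B_1$ and $\alpha$ on $B_2$.

The resulting truth set $X$ satisfies $X\cap P=\{u_1,u_2\}=Z$. Thus $(X\cap(L\cup P))\cup L=L\cup Z$, and we conclude as in the proof of Theorem 3. ∎
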